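# Optimal Submodular Maximization with Comparison Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the maximization of an unknown nonnegative submodular function $f$ on $d$ elements by a learner who never sees a value of $f$. In each round the learner names two sets and is told which one is better. The best guarantees we know of in this model come from classical algorithms that happen to use only comparisons: $1/2$ for a monotone function under a general matroid constraint, and $1/3$ for a general function without constraints. We improve these ratios to $1-1/e-\varepsilon$ and $1/2-\varepsilon$, in *polynomial time* for every fixed $\varepsilon>0$. Both constants are *optimal*, even for algorithms that see exact values. Our algorithms do not reconstruct $f$, which is impossible from comparisons. They use rough estimates to build a polynomial-size shortlist, and then select from it by comparisons. The main step is a price-adjustment procedure that finds a good ascent direction for the multilinear extension without estimating its gradient. It works over any polytope that admits efficient linear optimization.

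## 1 Introduction

Submodular maximization models selection under diminishing returns, and two of its basic cases are well understood when the objective can be evaluated. For a monotone function under a matroid constraint, the optimal approximation ratio is $1-1/e$ (Calinescu et al. 2011). For a nonnegative function without constraints, it is $1/2$ (Buchbinder et al. 2015).

In summarization, recommendation and crowdsourcing, however, the objective is often a human judgment. A user can say which of two slates is better, but cannot give a meaningful score to either. Cohen-Addad et al. (2026) developed a theory of optimization with such *comparison oracles* for linear objectives, and asked in their first footnote what comparisons can achieve for submodular ones. Fox and Woodruff (2026) treated symmetric submodular minimization. For maximization, to our knowledge, it has been open whether the two optimal ratios above survive the loss of values.

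The known optimal algorithms need numbers. Continuous greedy averages marginal values over many sets, and double greedy divides marginal values taken at two different sets. Comparisons do not determine these numbers. For example, if $f$ is monotone and submodular, then so is $1-\exp(-Kf)$ for every $K>0$, and all these functions give the same answers. Guessing the values roughly is also not enough by itself: a value oracle with a small constant relative error admits no constant-factor approximation with polynomially many queries (Horel and Singer 2016).

Our final selection from a shortlist follows PolyALBA, the algorithm of Du, Kuroki, and Chen (2021) for combinatorial pure exploration with full-bandit feedback. PolyALBA probes a fixed small set of actions to get a rough estimate, uses combinatorial optimization to turn the estimate into a polynomial-size shortlist, and makes fine distinctions only inside the shortlist. The rough estimate therefore has to resolve only a large gap.

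Our rough estimate has a similar property. A fixed chain of sets provides a rough scale, up to polynomially many possibilities. The scale cannot measure a single element, but it can measure a bundle of elements that gains a constant fraction of the optimum. We show that shortlists of such bundles are enough to steer continuous greedy.

**Table 1.** Our results and the closest known results. "Poly" means polynomial in $d$ for every fixed $\varepsilon$.

| Algorithm | Case | Ratio | Feedback | Time |
|---|---|---|---|---|
| **ListCG (ours, Thm. 1)** | Monotone, any matroid | $1-1/e-\varepsilon$ | Comparison | Poly |
| Greedy (Fisher et al. 1978) | Monotone, any matroid | $1/2$ | Comparison | Poly |
| Random-order greedy (Buchbinder et al. 2020) | Monotone, partition matroid | $0.5096$ | Comparison | Poly |
| Continuous greedy (Calinescu et al. 2011) | Monotone, any matroid | $1-1/e$ (optimal) | Value | Poly |
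| **ListDG (ours, Thm. 3)** | Unconstrained | $1/2-\varepsilon$ | Comparison | Poly |
| Random set (Feige et al. 2011) | Unconstrained | $1/4$ | None | Poly |
| Exact local search (Feige et al. 2011) | Unconstrained | $1/3$ | Comparison | May be exponential |
| Double greedy (Buchbinder et al. 2015) | Unconstrained | $1/2$ (optimal) | Value | Poly |

Our contributions are:

- (a) a comparison-based $(1-1/e-\varepsilon)$-approximation for monotone functions under any matroid constraint;
- (b) the same guarantee for the multilinear relaxation over any polytope with efficient linear optimization; and
- (c) a comparison-based $(1/2-\varepsilon)$-approximation for unconstrained maximization.

The proofs are in Appendix A.

### 1.1 State-of-the-art Related Work

Balcan, Vitercik, and White (2016) studied learning to predict comparisons between values of a submodular function. For maximization under a cardinality constraint, greedy uses only comparisons and already achieves $1-1/e$ (Nemhauser, Wolsey, and Fisher 1978). Table 1 lists what is known for matroids and for the unconstrained problem. The other algorithms we know of that reach $1-1/e-\varepsilon$ for matroids, such as the local searches of Filmus and Ward (2014) and Buchbinder and Feldman (2024), optimize weighted sums of function values.

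Several of our ingredients are known.

- The outer loop of ListCG is continuous greedy, and its price update is online gradient descent (Zinkevich 2003).
- Partial enumeration and the density argument come from the knapsack problem (Sviridenko 2004).
- Keeping the best set found at each cost is the principle of Pareto-based methods (Friedrich and Neumann 2015; Qian et al. 2017).
- ListDG builds on the constant-round double greedy algorithms of Chen, Feldman, and Karbasi (2019) and Ene, Nguyen, and Vladu (2018), including their use of the sum of marginal values as a potential.
- Our net of monotone sequences follows the geometric bucketing of Birgé (1987).

The main new step is Lemma 3. There the unobservable gradient appears only as the comparator in a regret bound, so the algorithm never needs to know it.

## 2 Problem Statements

**Comparison feedback.** The ground set is $[d]$, with $d\ge2$. An unknown function $f:2^{[d]}\to\mathbb R_{\ge0}$ is submodular, that is, $f(S)+f(T)\ge f(S\cup T)+f(S\cap T)$ for all $S,T$. A query is a pair $S,T\subseteq[d]$, and the answer is the sign of $f(S)-f(T)$. We assume nothing about the size, precision or separation of the values.

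As with the standard value oracle, any set may be queried, whether or not it is feasible. Cohen-Addad et al. (2026) allow only feasible sets in their linear problems. The two conventions coincide in the unconstrained case.

**Monotone submodular maximization with comparisons (MSM-C).** Here $f$ is also nondecreasing. The learner is given a polytope $P\subseteq[0,1]^d$ whose feasible family $\mathcal X=\{S:\mathbf 1_S\in P\}$ is nonempty. For $C\subseteq[d]$, let $P_C=\{v\in P: v_u=1\text{ for all }u\in C\}$.

**Assumption 1 (Linear optimization).** For any $C$ and any rational objective, one can in polynomial time find an optimal vertex of $P_C$ or report that $P_C$ is empty. The vertices of $P$ have bit length polynomial in $d$.

The main example is the independent-set polytope of a matroid given by an independence oracle. There the assumption holds by running the greedy algorithm after contracting $C$.

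**Unconstrained submodular maximization with comparisons (USM-C).** Here $f$ need not be monotone, and $\mathcal X=2^{[d]}$.

In both problems, $S^*$ denotes a maximizer of $f$ over $\mathcal X$, and $\mathrm{OPT}=f(S^*)$. The case $\mathrm{OPT}=0$ is trivial, and scaling $f$ changes no answer. All lemmas and proofs therefore take $\mathrm{OPT}=1$.

**Notations.** We write $S+u$ for $S\cup\{u\}$, $S-u$ for $S\setminus\{u\}$, and $f(T\mid S)$ for $f(S\cup T)-f(S)$. For a vector $p$, let $p(T)=\sum_{u\in T}p_u$. For $x\in[0,1]^d$, the random set $\mathsf R(x)$ contains each $u$ independently with probability $x_u$. The multilinear extension of $f$ is $F(x)=\mathbb E f(\mathsf R(x))$.

## 3 Monotone Submodular Maximization with Comparisons (MSM-C)

This section presents ListCG, a continuous greedy algorithm driven by shortlists.

### 3.1 Algorithm Procedure

Fix an accuracy $\sigma$ such that $1/\sigma\ge10$ is an integer. Put
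$$q=1/\sigma^2,\qquad B=dq,\qquad N=d/\sigma,\qquad K=\big\lceil (d/\sigma)^2\ln\big(2(d+1)N/\sigma\big)\big\rceil .$$

**Preparation.** A *hypothesis* consists of a set $C$ with $|C|=q$ and $P_C\ne\emptyset$, an element $u_0\notin C$, and indices $i_1,\dots,i_q\in\{0,\dots,|U|\}$, where
$$U=\{u\notin C: f(C+u)\le f(C+u_0)\}.$$
Let $A_j$ consist of the first $i_j$ elements of $U$. The hypothesis treats $C\cup A_j$ as a reference set of value about $j/q$. It defines the rough estimate
$$\hat g(S)=\frac1q\max\{j\in[q]: f(C\cup S)\ge f(C\cup A_j)\}\qquad(S\subseteq U),$$
where the maximum of the empty set is $0$. Both $U$ and $\hat g$ are computed by comparisons, and there are at most $(d+1)^{2q+1}$ hypotheses. The next two subroutines run under a fixed hypothesis.

**Shortlisting bundles.** Given a base set $R$ and prices $p$, Algorithm 1 looks for a bundle whose gain exceeds its price. Comparisons produce one candidate for each budget, and the rough estimate chooses among the candidates.

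> **Algorithm 1: Bundle$(R,p)$**
>
> Input: $R\subseteq U$ and $p\in[0,1]^U$.
>
> 1. Set $c_u\leftarrow\lfloor Bp_u\rfloor+1$ for $u\in U$, and $T_0\leftarrow\emptyset$.
> 2. For $b=1,\dots,B$, let $T_b$ maximize $f(C\cup R\cup T)$ over $T\in\{T_{b-1}\}\cup\{T_{b-c_u}+u: u\in U,\ c_u\le b\}$.
> 3. Output a set $T\in\{T_0,\dots,T_B\}$ maximizing $\hat g(R\cup T)-p(T)$.

**Finding a direction.** Algorithm 2 keeps a separate price vector for each sampled base set. An element becomes more expensive when bundles demand more of it than the polytope supplies. Inner products are taken over the coordinates in $U$.

> **Algorithm 2: Direction$(R_1,\dots,R_K)$**
>
> 1. Set $p_k^1\leftarrow0\in\mathbb R^U$ for $k\in[K]$.
> 2. For $s=1,\dots,B^2$:
>    - Let $v^s$ be a vertex of $P_C$ maximizing $\sum_k\langle p_k^s,v\rangle$.
>    - For each $k$, set $T_k^s\leftarrow\mathrm{Bundle}(R_k,p_k^s)$.
>    - For each $k$, let $p_k^{s+1}$ be $p_k^s+(\mathbf 1_{T_k^s}-\sigma v^s|_U)/B$, clipped coordinatewise to $[0,1]$.
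> 3. Output $\bar v=B^{-2}\sum_s v^s$.

**Main algorithm.** Algorithm 3 runs continuous greedy once for each hypothesis. It never has to decide which hypothesis is correct, because the last step compares the results directly.

> **Algorithm 3: ListCG**
>
> 1. Initialize a list $\mathcal L$ with one vertex of $P_C$ for each $C$ with $|C|\le q$ and $P_C\neq\emptyset$.
> 2. For each hypothesis:
>    - Set $x^0\leftarrow0\in\mathbb R^d$.
>    - For $t=0,\dots,N-1$, draw independent copies $R_1,\dots,R_K$ of $\mathsf R(x^t)\cap U$, and set $x^{t+1}\leftarrow x^t+\mathrm{Direction}(R_1,\dots,R_K)/N$.
>    - Add $x^N$ to $\mathcal L$.
> 3. (Matroid case.) Round each point of $\mathcal L$ by swap rounding. Output the best resulting set, found by comparisons.

### 3.2 Theoretical Analysis

**Theorem 1.** Let $f$ be nonnegative, monotone and submodular, let $\mathcal X$ be the independent sets of a matroid, and let $\varepsilon,\delta\in(0,1)$. Run ListCG independently $\lceil(2/\varepsilon)\ln(1/\delta)\rceil$ times with $\sigma=1/\lceil18/\varepsilon\rceil$, and keep the best output $S$. Then $S\in\mathcal X$, and with probability at least $1-\delta$,
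$$f(S)\ge(1-1/e-\varepsilon)\,\mathrm{OPT}.$$
The running time and the number of comparisons are $d^{O(1/\varepsilon^2)}\log(2/\delta)$.

The matroid is used only for rounding. The fractional guarantee is general.

**Theorem 2.** Under Assumption 1, Steps 1 and 2 of ListCG take $d^{O(1/\sigma^2)}$ time and comparisons. They produce a list $\mathcal L\subseteq P$ with
$$\mathbb E\max_{x\in\mathcal L}F(x)\ge(1-1/e-9\sigma)\,\mathrm{OPT}.$$

**Analysis of the approximation ratio.** Step 1 covers the case $|S^*|\le q$, so suppose that $|S^*|>q$. For a given hypothesis, define
$$g(S)=\min\{1,f(C\cup S)\}\quad(S\subseteq U),\qquad S^\circ=S^*\setminus C .$$
Truncation preserves monotone submodularity, so $g$ is monotone and submodular. We call the hypothesis *correct* if
$$C\subseteq S^*\subseteq C\cup U\qquad\text{and}\qquad g(S)-2\sigma^2\le\hat g(S)\le g(S)\ \text{ for all }S\subseteq U .$$
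Under a correct hypothesis, $\mathbf 1_{S^*}\in P_C$, and $g(S\cup S^\circ)=1$ for every $S\subseteq U$.

**Lemma 1.** At least one hypothesis is correct.

**Lemma 2.** Under a correct hypothesis, for all $R\subseteq U$ and $p\in[0,1]^U$, the set $T=\mathrm{Bundle}(R,p)$ satisfies
$$g(T\mid R)-p(T)\ \ge\ \sigma\big(1-g(R)-p(S^\circ)\big)-4\sigma^2 .$$

**Lemma 3.** Under a correct hypothesis, for all $R_1,\dots,R_K\subseteq U$, the point $\bar v=\mathrm{Direction}(R_1,\dots,R_K)$ lies in $P_C$ and satisfies
$$\frac1K\sum_{k}\sum_{u\in U}\bar v_u\,g(u\mid R_k)\ \ge\ 1-\frac1K\sum_k g(R_k)-5\sigma .$$

Lemma 2 says that the chosen bundle earns about a $\sigma$ fraction of the profit of the optimal set. That fraction is large enough for an estimate with error $2\sigma^2$ to detect. Lemma 3 turns this into the inequality that continuous greedy needs. Its left side consists of true marginal values, each of which may be far smaller than the error of $\hat g$.

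All calls to the subroutines share one hypothesis. This is why the running time is polynomial, although the number of adaptive steps grows with $d$.

**Discussion on the optimality.** For every fixed $\varepsilon>0$, the ratio $1-1/e+\varepsilon$ under a matroid constraint requires exponentially many value queries, even for randomized algorithms (Vondrák 2013; see also Nemhauser and Wolsey 1978). Two value queries simulate one comparison, so the constant in Theorem 1 is optimal. We do not claim that the dependence of the exponent on $\varepsilon$ is necessary.

### 3.3 Applications for ListCG

**Welfare maximization.** Assigning items to agents with monotone submodular utilities is a partition-matroid problem on agent–item pairs. Theorem 1 gives the ratio $1-1/e-\varepsilon$ to a planner who can only compare the total welfare of two sets of such pairs.

**Other constraints.** Suppose an efficient rounding procedure that does not query $f$ maps each $x\in P$ to a feasible set of expected value at least $cF(x)$. Monotone contention resolution schemes are examples (Chekuri, Vondrák, and Zenklusen 2014). By Theorem 2, rounding every point of $\mathcal L$ and keeping the best set gives the expected ratio $c(1-1/e-9\sigma)$ from comparisons alone.

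## 4 Unconstrained Submodular Maximization with Comparisons (USM-C)

Lemma 2 relies on monotonicity, so USM-C needs a different shortlist. After a random start, the relevant marginal values have bounded expected sum. Their sorted order then determines them accurately enough, up to polynomially many possibilities.

### 4.1 Algorithm Procedure

Fix $\alpha$ such that $1/\alpha\ge2$ is an integer, and in this section let $N=1/\alpha^2$.

**Lemma 4.** In time $(dN)^{O(N)}$ one can construct a set $\mathcal N\subseteq\mathbb R^d_{\ge0}$ of size $(dN)^{O(N)}$ with the following property. Every nonincreasing $z\in\mathbb R_{\ge0}^d$ with $\|z\|_1\le1$ is within $\ell_1$-distance $3/N$ of a member of $\mathcal N$.

A *state* is a pair $X\subseteq Y$. The elements of $X$ are accepted, those outside $Y$ are rejected, and those in $Y\setminus X$ are undecided. For an undecided $u$, put
$$a_u=f(u\mid X),\qquad b_u=-f(u\mid Y-u).$$
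Submodularity gives $a_u+b_u\ge0$. Comparisons reveal the signs of these numbers, the order of the $a_u$, and the order of the $b_u$.

> **Algorithm 4: ListDG**
>
> 1. Independently for each element, accept it with probability $\alpha/2$, reject it with probability $\alpha/2$, and otherwise leave it undecided. Let $\mathcal L_1$ contain this one state.
> 2. For $i=1,\dots,N$, put $\pi_i=1/(N-i+1)$. For each state in $\mathcal L_i$ and each $(z,z')\in\mathcal N^2$, add one state to $\mathcal L_{i+1}$ as follows.
>    - Let $W^+$ be the set of undecided elements with $a_u>0$ and $b_u>0$. Let $j(u)$ and $j'(u)$ be the ranks of $u$ in $W^+$ by decreasing $a_u$ and by decreasing $b_u$, with ties broken by index.
>    - For $u\in W^+$, set $r_u\leftarrow z_{j(u)}/(z_{j(u)}+z'_{j'(u)})$, where $0/0$ is read as $1/2$. For every other undecided $u$, set $r_u\leftarrow1$ if $b_u\le0$, and $r_u\leftarrow0$ otherwise.
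>    - Using fresh independent coins, accept each undecided $u$ with probability $\pi_ir_u$, reject it with probability $\pi_i(1-r_u)$, and otherwise leave it undecided.
> 3. Since $\pi_N=1$, every state in $\mathcal L_{N+1}$ has $X=Y$. Output the best of these sets, found by comparisons.

### 4.2 Theoretical Analysis

**Theorem 3.** Let $f$ be nonnegative and submodular, and let $\varepsilon,\delta\in(0,1)$. Run ListDG independently $\lceil(2/\varepsilon)\ln(1/\delta)\rceil$ times with $\alpha=1/\lceil27/\varepsilon\rceil$, and keep the best output $S$. With probability at least $1-\delta$,
$$f(S)\ge(1/2-\varepsilon)\,\mathrm{OPT}.$$
The running time and the number of comparisons are $(d/\varepsilon)^{O(1/\varepsilon^4)}\log(2/\delta)$.

The proof follows the branch that uses an accurate pair $(z,z')$ in every round. Two errors arise on this branch. The net is inexact, and the marginal values change while a round is carried out. A single telescoping quantity bounds both.

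**Discussion on the optimality.** For every fixed $\varepsilon>0$, the ratio $1/2+\varepsilon$ requires exponentially many value queries (Feige, Mirrokni, and Vondrák 2011). Hence the constant in Theorem 3 is optimal. For both MSM-C over matroids and USM-C, comparisons and values have the same polynomial-time approximation threshold.

## 5 Future Work

Our running times are polynomial for each fixed $\varepsilon$, but the exponents are too large for practical use. It remains open whether time $\mathrm{poly}(d,1/\varepsilon)$ is possible, as it is with values. A second question is whether Theorem 1 holds when only independent sets may be compared. A third is whether Lemma 2 has an analogue for non-monotone functions, which would be a step towards constrained non-monotone maximization.

## Appendix

## A Missing Proofs

Besides Hoeffding's inequality, we use two published results.

**Proposition 1 (Swap rounding; Chekuri, Vondrák, and Zenklusen 2010).** There is a randomized polynomial-time algorithm that takes a point $x$, given as a convex combination of independent sets of a matroid, and returns an independent set $S$. It does not query $f$, and $\mathbb Ef(S)\ge F(x)$ for every monotone submodular $f$.

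**Proposition 2 (Feige, Mirrokni, and Vondrák 2011, Lemma 2.3).** Let $f$ be submodular. Let $A(p)$ and $A'(p')$ be independent random subsets of $A$ and $A'$ that keep each element independently with probability $p$ and $p'$, respectively. Then
$$\mathbb Ef(A(p)\cup A'(p'))\ge(1-p)(1-p')f(\emptyset)+p(1-p')f(A)+(1-p)p'f(A')+pp'f(A\cup A').$$

### A.1 Proof of Lemma 1

Order $S^*$ as $o_1,o_2,\dots$ so that each $o_j$ has the largest marginal value with respect to $\{o_1,\dots,o_{j-1}\}$ among the remaining elements of $S^*$. Take $C=\{o_1,\dots,o_q\}$ and $u_0=o_{q+1}$. Then $\mathbf 1_{S^*}\in P_C$, and $S^\circ\subseteq U$ by the choice of $u_0$.

For each $j\le q$, submodularity and the greedy order give
$$f(u_0\mid C)\le f(u_0\mid\{o_1,\dots,o_{j-1}\})\le f(o_j\mid\{o_1,\dots,o_{j-1}\}).$$
The right sides sum to $f(C)-f(\emptyset)\le1$, so $f(u_0\mid C)\le1/q$. Hence every $u\in U$ has marginal value at most $1/q$ with respect to every superset of $C$.

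We have $f(C\cup U)\ge f(S^*)=1$. For each $j\in[q]$ we can therefore take $A_j$ to be the shortest prefix of $U$ with $f(C\cup A_j)\ge j/q$.

Fix $S\subseteq U$ and write $\hat g(S)=j/q$. Then $g(S)\ge j/q$, with equality if $j=q$. If $j<q$, then $f(C\cup S)<f(C\cup A_{j+1})$, so $A_{j+1}\ne\emptyset$ by monotonicity. Removing the last element of $A_{j+1}$ brings the value below $(j+1)/q$ and lowers it by at most $1/q$. Thus
$$g(S)<f(C\cup A_{j+1})<(j+2)/q=\hat g(S)+2\sigma^2.\qquad\square$$

### A.2 Proof of Lemma 2

We have $p_u\le c_u/B\le p_u+1/B$ and $c_u\geq1$. Induction on $b$ gives $p(T_b)\le b/B$. Define
$$D=1-g(R),\qquad Q=c(S^\circ)/B,\qquad G_b=g(T_b\mid R).$$
Then $0<Q\le p(S^\circ)+\sigma^2$ and $0\le G_b\le D\le1$. We claim that some $b\in\{0,\dots,B\}$ satisfies
$$G_b-\frac bB\ \ge\ \frac{\sigma D}{1+\sigma}-\sigma Q. \tag{1}$$

If $Q\ge D/(1+\sigma)$, take $b=0$. Otherwise let
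$$\kappa=\frac{D}{(1+\sigma)Q}>1,$$
and, for the analysis only, continue the recursion in Step 2 of Algorithm 1 to all $b>B$.

Consider any $b$ with $G_b<\sigma D/(1+\sigma)$. By submodularity,
$$\sum_{o\in S^\circ}g(o\mid R\cup T_b)\ \ge\ g(S^\circ\mid R\cup T_b)=D-G_b\ >\ \frac{D}{1+\sigma}=\kappa\sum_{o\in S^\circ}\frac{c_o}{B}.$$
So some $o\in S^\circ$ has $g(o\mid R\cup T_b)\ge\kappa c_o/B$. The set $T_b+o$ is a candidate for $T_{b+c_o}$, and a candidate that maximizes $f(C\cup R\cup T)$ also maximizes $g(R\cup T)$. Therefore
$$G_{b+c_o}\ge G_b+\kappa c_o/B .$$

Start at $b=0$ and make such jumps until $G_b\ge\sigma D/(1+\sigma)$. Each jump raises $G_b$ by at least $1/B$, so the process stops. At the final index $G_b\ge\kappa b/B$, which implies $b\le B$. Moreover,
$$G_b-\frac bB\ \ge\ G_b\Big(1-\frac1\kappa\Big)\ \ge\ \frac{\sigma D}{1+\sigma}\Big(1-\frac{(1+\sigma)Q}{D}\Big).$$
This proves (1).

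Step 3 selects with $\hat g$ in place of $g$, which loses at most $2\sigma^2$. Also $\sigma D/(1+\sigma)\ge\sigma D-\sigma^2$. The output $T$ therefore satisfies
$$g(T\mid R)-p(T)\ \ge\ \sigma D-\sigma^2-\sigma\big(p(S^\circ)+\sigma^2\big)-2\sigma^2\ \ge\ \sigma\big(D-p(S^\circ)\big)-4\sigma^2.\qquad\square$$

### A.3 Proof of Lemma 3

The point $\bar v$ is an average of points of $P_C$, so it lies in $P_C$. Fix $k$ and define
$$w_k=\big(g(u\mid R_k)\big)_{u\in U}\in[0,1]^U,\qquad \ell_k^s=\sigma v^s|_U-\mathbf 1_{T_k^s}\in[-1,1]^U .$$
Clipping does not increase the distance to $w_k$. Hence
$$\|p_k^{s+1}-w_k\|_2^2\le\|p_k^s-w_k\|_2^2-\frac2B\langle p_k^s-w_k,\ell_k^s\rangle+\frac d{B^2}.$$
Sum over $s=1,\dots,B^2$ and use $\|p_k^1-w_k\|_2^2\le d$. Writing $\operatorname{avg}_s$ for the average over $s$, we obtain
$$\operatorname{avg}_s\langle p_k^s-w_k,\ell_k^s\rangle\le d/B=\sigma^2. \tag{2}$$

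Submodularity gives $w_k(T_k^s)\ge g(T_k^s\mid R_k)$. Rearranging (2) and then applying Lemma 2,
$$
\begin{aligned}
\sigma\langle w_k,\bar v\rangle
&\ge\operatorname{avg}_s\big[g(T_k^s\mid R_k)-p_k^s(T_k^s)+\sigma\langle p_k^s,v^s\rangle\big]-\sigma^2\\
&\ge\sigma\big(1-g(R_k)\big)+\sigma\operatorname{avg}_s\big[\langle p_k^s,v^s\rangle-p_k^s(S^\circ)\big]-5\sigma^2 .
\end{aligned}
$$
Since $\mathbf 1_{S^*}\in P_C$ and $S^*\cap U=S^\circ$, the choice of $v^s$ ensures $\sum_k\langle p_k^s,v^s\rangle\ge\sum_kp_k^s(S^\circ)$ for every $s$. Averaging over $k$ and dividing by $\sigma$ proves the lemma. $\square$

### A.4 Proof of Theorem 2

**Feasibility and time.** Under every hypothesis, each $x^t$ lies in $[0,1]^d$, and $x^N$ is an average of points of $P_C$. Thus $\mathcal L\subseteq P$.

One hypothesis requires $NB^2$ linear optimizations and $NKB^2$ calls to Bundle. Each call makes $O(B(d+q))$ comparisons. By Assumption 1, all numbers have bit length $\mathrm{poly}(d,1/\sigma)$. Multiplying by the number of hypotheses, and adding Step 1, gives $d^{O(1/\sigma^2)}$.

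**Value.** If $|S^*|\le q$, then Step 1 inserts a point $x\ge\mathbf 1_{S^*}$, and $F(x)\ge1$. Otherwise, fix a correct hypothesis, which exists by Lemma 1. Let $G(x)=\mathbb Eg(\mathsf R(x)\cap U)$.

At step $t$, consider the sample averages of $g(R_k)$ and of $g(u\mid R_k)$ for $u\in U$. These are at most $d+1$ averages of $K$ variables in $[0,1]$ that are independent given $x^t$. By Hoeffding's inequality, each average differs from its mean by more than $\sigma/d$ with probability at most
$$2e^{-2K\sigma^2/d^2}\le\frac{\sigma}{(d+1)N}.$$
With probability at least $1-\sigma$, no such deviation occurs at any step. We work on this event.

Fix the realized $x^t$ and the direction $\bar v$ computed at step $t$. Let $R$ be a fresh copy of $\mathsf R(x^t)\cap U$. Since $\bar v\in[0,1]^d$, Lemma 3 gives
$$\sum_{u\in U}\bar v_u\,\mathbb Eg(u\mid R)\ge1-G(x^t)-7\sigma. \tag{3}$$

Let $R'$ be an independent copy of $\mathsf R(\bar v/N)\cap U$. The set $R\cup R'$ contains elements independently, each $u\in U$ with probability at most $x_u^{t+1}$. Also
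$$\Pr[R'=\{u\}]\ge\frac{\bar v_u}{N}\Big(1-\frac dN\Big)=\frac{(1-\sigma)\bar v_u}{N}.$$
Monotonicity and (3) now yield
$$G(x^{t+1})\ge\mathbb Eg(R\cup R')\ge G(x^t)+\frac{1-\sigma}{N}\big(1-G(x^t)-7\sigma\big)\ge G(x^t)+\frac{1-8\sigma-G(x^t)}{N}.$$
It follows that
$$1-8\sigma-G(x^N)\le(1-1/N)^N\big(1-8\sigma-G(0)\big)\le1/e .$$

The point $x^N$ equals $1$ on $C$, so $F(x^N)\ge G(x^N)\ge1-1/e-8\sigma$. This holds with probability at least $1-\sigma$, and $F\ge0$ always. The bound on the expectation follows. $\square$

### A.5 Proof of Theorem 1

Every point of $\mathcal L$ is an explicit average of independent sets, so Proposition 1 applies. Given $\mathcal L$, the best rounded set has expected value at least $\max_{x\in\mathcal L}F(x)$. By Theorem 2 and $9\sigma\le\varepsilon/2$, one run outputs an independent set $S$ with
$$\mathbb Ef(S)\ge c-\varepsilon/2,\qquad\text{where } c=1-1/e .$$

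We may assume $\varepsilon<c$. Since $f(S)\le1$, we have $\mathbb Ef(S)\le c-\varepsilon+\Pr[f(S)\ge c-\varepsilon]$. One run therefore succeeds with probability at least $\varepsilon/2$. The probability that all runs fail is at most $(1-\varepsilon/2)^{(2/\varepsilon)\ln(1/\delta)}\le\delta$. $\square$

### A.6 Proof of Lemma 4

Let $\beta=1/N$. With $j$ ranging over the nonnegative integers, define a grid of values and a grid of counts:
$$V=\{(1+\beta)^{-j}\}\cap[\beta/d,1],\qquad J=\{0\}\cup\big(\{\lceil(1+\beta)^j\rceil\}\cap[d]\big).$$
Both grids have size $O(N\log(dN))$. For each nonincreasing map $n:V\to J$, put in $\mathcal N$ the vector $\hat z$ given by
$$\hat z_i=\max\big(\{0\}\cup\{v\in V:n(v)\ge i\}\big).$$
There are at most $2^{|V|+|J|}=(dN)^{O(N)}$ such maps, and they can be listed within the stated time.

Given $z$, round each entry down to $V\cup\{0\}$ to obtain $\tilde z$. Then $z_i\ge\tilde z_i\ge z_i/(1+\beta)-\beta/d$, so $\|z-\tilde z\|_1\le2\beta$.

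For $v\in V$, let $m(v)=|\{i:\tilde z_i\ge v\}|$, and let $n(v)$ be $m(v)$ rounded down to $J$. Then $n$ is nonincreasing and $m(v)/(1+\beta)\le n(v)\le m(v)$. The corresponding $\hat z$ satisfies $\hat z\le\tilde z$ and has exactly $n(v)$ entries that are at least $v$. Summing over the layers between consecutive grid values gives $\|\hat z\|_1\ge\|\tilde z\|_1/(1+\beta)$. Hence $\|\tilde z-\hat z\|_1\le\beta$, and $\|z-\hat z\|_1\le3\beta$. $\square$

### A.7 Proof of Theorem 3

#### Technical lemmas for Theorem 3

For a state $(X,Y)$, define
$$Z=(S^*\cup X)\cap Y,\qquad\Psi=f(X)+f(Y)+2f(Z),\qquad\Phi=\sum_{u\in Y\setminus X}(a_u+b_u).$$
For $r\in[0,1]$, define
$$h(r;a,b)=ra+(1-r)b-2\max\{rb,(1-r)a\}.$$

**Lemma 5.** For every state, some $(z,z')\in\mathcal N^2$ gives probabilities $r_u$ with
$$\sum_{u\in Y\setminus X}h(r_u;a_u,b_u)\ge-12\Phi/N .$$

*Proof.* If $b_u\le0$, then $r_u=1$ and $h=a_u\ge-b_u\ge0$. If $b_u>0\ge a_u$, then $r_u=0$ and $h=b_u>0$. It remains to treat $W^+$, which we may assume is nonempty.

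Let $M=\sum_{u\in W^+}(a_u+b_u)$. Then $0<M\le\Phi$, because every term of $\Phi$ is nonnegative. Sort $(a_u/M)_{u\in W^+}$ and $(b_u/M)_{u\in W^+}$ in decreasing order, pad them with zeros, and let $z$ and $z'$ be their approximations from Lemma 4. Put $\hat a_u=Mz_{j(u)}$ and $\hat b_u=Mz'_{j'(u)}$. Then
$$\sum_{u\in W^+}\big(|a_u-\hat a_u|+|b_u-\hat b_u|\big)\le6M/N .$$

If $\hat a_u+\hat b_u>0$, then $r_u=\hat a_u/(\hat a_u+\hat b_u)$, and
$$h(r_u;\hat a_u,\hat b_u)=\frac{(\hat a_u-\hat b_u)^2}{\hat a_u+\hat b_u}\ge0 .$$
If $\hat a_u=\hat b_u=0$, this value of $h$ is $0$. Finally,
$$h(r;a,b)=\min\{ra+(1-3r)b,\ (3r-2)a+(1-r)b\},$$
and all four coefficients lie in $[-2,2]$. So replacing $(\hat a,\hat b)$ by $(a,b)$ lowers the sum by at most $12M/N$. $\square$

Let $(X_1,Y_1)$ be the state in $\mathcal L_1$. Given $(X_i,Y_i)$, let $(X_{i+1},Y_{i+1})$ be its child for the first pair $(z,z')$ that satisfies Lemma 5. This choice depends only on $(X_i,Y_i)$ and $f$, so the coins of the chosen child are independent of it. Write $Z_i,\Psi_i,\Phi_i$ for the quantities along this branch. Set
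$$\varphi_i=\pi_i\,\mathbb E\Phi_i\quad(i\le N),\qquad\varphi_{N+1}=0 .$$

**Lemma 6.** We have $\mathbb E\Psi_1\ge2-2\alpha$ and $\varphi_1\le4\alpha$.

*Proof.* The set $Z_1$ contains each element of $S^*$ with probability $1-\alpha/2$ and each other element with probability $\alpha/2$, all independently. Proposition 2 and $f\ge0$ give $\mathbb Ef(Z_1)\ge(1-\alpha/2)^2\ge1-\alpha$. This proves the first claim.

The set $X_1-u$ is independent of the outcome for $u$. Therefore
$$\mathbb E\sum_{u\in Y_1\setminus X_1}a_u=(1-\alpha)\sum_{u\in[d]}\mathbb Ef(u\mid X_1-u)=\frac{1-\alpha}{\alpha/2}\,\mathbb E\sum_{u\in X_1}f(u\mid X_1-u)\le\frac2\alpha .$$
The last step uses $\sum_{u\in X_1}f(u\mid X_1-u)\le f(X_1)-f(\emptyset)\le1$, which follows from submodularity.

The same argument, applied to the submodular function $S\mapsto f([d]\setminus S)$ and the set $[d]\setminus Y_1$, bounds the expected sum of the $b_u$ by $2/\alpha$. Hence $\varphi_1\le(4/\alpha)/N=4\alpha$. $\square$

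**Lemma 7.** For every $i\in[N]$, we have $\varphi_{i+1}\le\varphi_i$ and
$$\mathbb E\Psi_{i+1}-\mathbb E\Psi_i\ \ge\ -12\varphi_i/N-(\varphi_i-\varphi_{i+1}).$$

*Proof.* Let $\mathbb E_i$ denote expectation given $(X_i,Y_i)$, and let $W=Y_i\setminus X_i$. The numbers $a_u,b_u,r_u$ refer to this state. For $u\in W$, define
$$\tilde a_u=f(u\mid X_{i+1}-u),\qquad\tilde b_u=-f(u\mid Y_{i+1}-u).$$
Submodularity gives $\tilde a_u\le a_u$ and $\tilde b_u\le b_u$. Given the state, the pair $(\tilde a_u,\tilde b_u)$ is independent of the outcome for $u$ in round $i$.

Apply the decisions of round $i$ one at a time. Just before $u$ is decided, the current state $(X,Y)$ and its set $Z$ satisfy
$$X\subseteq X_{i+1}-u,\qquad Y_{i+1}-u\subseteq Y-u,\qquad X_i\subseteq Z-u\subseteq Y_i-u .$$
Submodularity then gives the following bounds.

- If $u$ is accepted, $f(X)$ changes by at least $\tilde a_u$. The set $Z$ changes only if $u\notin S^*$, and then $f(Z)$ changes by at least $-b_u$.
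- If $u$ is rejected, $f(Y)$ changes by at least $\tilde b_u$. The set $Z$ changes only if $u\in S^*$, and then $f(Z)$ changes by at least $-a_u$.

Take expectations using the independence noted above, and apply Lemma 5:
$$
\begin{aligned}
\mathbb E_i\Psi_{i+1}-\Psi_i
&\ge\pi_i\sum_{u\in W}\Big[r_u\mathbb E_i\tilde a_u+(1-r_u)\mathbb E_i\tilde b_u-2\max\{r_ub_u,(1-r_u)a_u\}\Big]\\
&\ge-12\pi_i\Phi_i/N-\Gamma_i,
\end{aligned}
$$
where
$$\Gamma_i=\pi_i\sum_{u\in W}\mathbb E_i\big[(a_u-\tilde a_u)+(b_u-\tilde b_u)\big]\ge0 .$$

It remains to show that $\mathbb E\Gamma_i=\varphi_i-\varphi_{i+1}$. Suppose first that $i<N$. An element $u$ stays undecided with probability $1-\pi_i$, and its new marginal values are then $\tilde a_u$ and $\tilde b_u$. By independence,
$$\mathbb E_i\Phi_{i+1}=(1-\pi_i)\sum_{u\in W}\mathbb E_i[\tilde a_u+\tilde b_u].$$
Since $\pi_i/(1-\pi_i)=\pi_{i+1}$, we get $\Gamma_i=\pi_i\Phi_i-\pi_{i+1}\mathbb E_i\Phi_{i+1}$.

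If $i=N$, then $X_{N+1}=Y_{N+1}$. So $\tilde a_u+\tilde b_u=0$ for all $u\in W$, and $\Gamma_N=\pi_N\Phi_N$. Taking expectations in both cases finishes the proof. $\square$

#### Proof of Theorem 3

Sum Lemma 7 over $i\in[N]$, use $\varphi_i\le\varphi_1$, and apply Lemma 6:
$$\mathbb E\Psi_{N+1}\ \ge\ \mathbb E\Psi_1-13\varphi_1\ \ge\ 2-54\alpha .$$
At the end, $X_{N+1}=Y_{N+1}=Z_{N+1}$, so $\Psi_{N+1}=4f(X_{N+1})$. This set is on the final shortlist. The output $S$ of one run therefore satisfies
$$\mathbb Ef(S)\ge\frac12-\frac{27\alpha}{2}\ge\frac12-\frac\varepsilon2 .$$
The repetition argument of Section A.5, with $c=1/2$, gives success probability at least $1-\delta$.

Each list has at most $|\mathcal N|^{2N}=(dN)^{O(N^2)}$ states, and each state is produced with $\mathrm{poly}(d,N)$ time and comparisons. Since $N=O(1/\varepsilon^2)$, one run costs $(d/\varepsilon)^{O(1/\varepsilon^4)}$. $\square$
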